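# A short proof of the Hamilton-Jacobi-Bellman equation for smooth value functions of stochastic delayed systems with jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the Hamilton-Jacobi-Bellman equation stated by David for controlled systems with delay and jumps, when the value function is a smooth function of time, the state and a moving average. Constant controls show that the value function is a supersolution. If it were a strict one near some point, we could subtract a small bump and contradict the verification inequality.

The original statement refers to two assumptions that are not written down, and it is false without further hypotheses. We assume that the mean jump is continuous in time and that the left-hand side of the equation is upper semicontinuous, which is a necessary condition. The equation then holds everywhere if the delayed control is bounded. If that control is unbounded and the jump term is locally bounded, the equation holds on the support of the derivative with respect to the moving average, and it can fail elsewhere.

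**Key-words:** Stochastic delayed systems with jumps, Hamilton-Jacobi-Bellman equation, verification inequality, Perron's method.

*Mathematics Subject Classification (2020):* 93E20, 49L20, 34K50.

## 1 Introduction

The state of a controlled delay equation is a path, so its Hamilton-Jacobi-Bellman (HJB) equation is usually infinite dimensional. It becomes finite dimensional when the value depends on the past only through a moving average. For Brownian noise this situation was studied by Kolmanovskii and Maizenberg [10], by Elsanosi, Øksendal and Sulem [7] and by Larssen and Risebro [12]. David [6] added jumps and a delayed control. The central result of [6] is the HJB equation of its Theorem 3.1, from which the necessary maximum principle is then derived.

The classical derivation, followed in [6], starts from both inequalities of the dynamic programming principle. For this principle see Yong and Zhou [14], Larssen [11] in the case of delays, and Bondi and Priola [3] in the case of jumps. One inequality requires a selection of nearly optimal controls, which Bouchard and Touzi [4] obtain by a covering argument. The other requires conditioning an arbitrary control on the past, a step justified by Claisse, Talay and Tan [5]. The stochastic Perron method of Bayraktar and Sîrbu [1, 2] avoids the principle, but it constructs two envelopes and needs a comparison theorem to identify them with the value function.

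Our aim is a proof with fewer ingredients. Let $B$ be a Brownian motion and $\tilde N(dt,dk)=N(dt,dk)-\lambda(dk)dt$ an independent compensated Poisson random measure, with $\lambda$ finite. The control $\alpha(\cdot)=(u(\cdot),v(\cdot))$ takes values in a nonempty closed set $U\subset\mathbb R^2$, whose points we write $a=(u,v)$. On $[s,T]$ the state satisfies

$$
dX(t)=b(t,\Gamma(t),\alpha(t))dt+\sigma(t,\Gamma(t),\alpha(t))dB(t)+\int_{\mathbb R}\eta(t,\Gamma(t^-),\alpha(t^-),k)\tilde N(dt,dk),\tag{1.1}
$$

where $\Gamma=(X,Y,Z)$ and, for given $\delta>0$ and $\rho\in\mathbb R$,

$$
Y(t)=\int_{-\delta}^0e^{\rho\theta}v(t+\theta)X(t+\theta)d\theta,\qquad Z(t)=v(t-\delta)X(t-\delta).\tag{1.2}
$$

The initial paths $\xi$ of $X$ and $\nu$ of $v$ enter only through the datum $\zeta=(x,w)$, where $x=\xi(0)$ and $w=\nu\xi$ on $[-\delta,0)$. The reward and the performance function are

$$
R(s,\zeta;\alpha)=\int_s^Tf(t,X(t),Y(t),\alpha(t))dt+g(X(T),Y(T)),\qquad J(s,\zeta;\alpha)=\mathbb E[R(s,\zeta;\alpha)].\tag{1.3}
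$$

**Problem 1.1** *Characterize the value function $\tilde V(s,\zeta)=\sup_\alpha J(s,\zeta;\alpha)$.*

As in [6], we suppose that there is a function $V\in C^{1,2,1}([0,T]\times\mathbb R^2)$ such that, for all $s$ and $\zeta$,

$$
\tilde V(s,\zeta)=V(s,x,y),\qquad y=\int_{-\delta}^0e^{\rho\theta}w(\theta)d\theta .\tag{1.4}
$$

For a function $\varphi(t,x,y)$, define a function of $(t,x,y,z,a)$ by

$$
\mathcal L\varphi=\varphi_t+b\varphi_x+\tfrac12\sigma^2\varphi_{xx}+(vx-e^{-\rho\delta}z-\rho y)\varphi_y+\int_{\mathbb R}\big(\varphi(t,x+\eta,y)-\varphi-\eta\varphi_x\big)\lambda(dk).
$$

The HJB equation is

$$
F(t,x,y,z):=\sup_{a\in U}\,(\mathcal LV+f)(t,x,y,z,a)=0,\qquad V(T,\cdot)=g.\tag{1.5}
$$

Theorem 3.1 of [6] asserts (1.5) under "Assumptions (A.4) and (A.5)". That paper states only (A.1)–(A.3), and we show in Section 4 that these do not suffice. We add two conditions: the mean jump $\int\eta\,d\lambda$ is continuous in time, and $F$ is upper semicontinuous in $(t,x,y)$. Neither can be dropped. The second costs no generality, since (1.5) implies it, and Proposition 4.1 checks it from conditions on the coefficients.

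Under these conditions, Theorem 3.1 below gives (1.5) everywhere when $v$ is bounded on $U$. For an arbitrary closed $U$, with a local bound on the jump term, it gives the equation on the support of $V_y$. Outside this support the equation can be false. The theorem does not need the polynomial growth of $V$ and its derivatives assumed in [6].

The proof first shows that $F\le0$. This uses one dynamic programming inequality, for a constant control and a deterministic time, which we prove. If $F<0$ somewhere, then $V-\varepsilon\varphi$ is still a supersolution for a suitable bump $\varphi\ge0$, because jumps into the bump can only help. The verification inequality then gives $V\le V-\varepsilon\varphi$ at the centre of the bump, which is absurd. The opposite dynamic programming inequality is never used. We also need no conditioned controls, no limit along nearly optimal controls, no exit time estimate and no comparison theorem.

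The ingredients have known sources. The bump is the idea of Perron's method, see Ishii [9], and the closest work is [2]. The description of the value as an infimum of smooth supersolutions goes back to Fleming and Vermes [8]. The countable selection in Step 1 is the Lindelöf argument of [4] and [1, Proposition 4.1], and Step 2 is classical. What we add is the observation that the bump can be subtracted from $V$ itself, which replaces half of the usual proof, together with the treatment of the delayed control.

Section 2 contains the assumptions and three standard facts, with their proofs. The theorem is proved in Section 3. Section 4, which the proof does not use, discusses the added hypotheses.

## 2 Notation and preliminary results

Let $\mathcal F_{s,t}$ be the completed $\sigma$-field generated by the increments of $B$ and $N$ on $[s,t]$. Let $\mathcal A_s$ be the set of $U$-valued càdlàg processes on $[s,T]$ adapted to $(\mathcal F_{s,t})_{t\ge s}$. The supremum in Problem 1.1 is taken over $\mathcal A_s$.

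Let $\mathcal D$ be the set of data $\zeta=(x,w)$ with $w$ càdlàg on $[-\delta,0)$ and having a left limit at $0$. It is separable for the norm $\|\zeta\|=|x|+\|w\|_{L^2}$. Condition (1.4) is understood on $\mathcal D$; see Remark 2.4.

We keep the assumptions of [6]. The functions $b,\sigma,\eta$ are continuous, and $f,g$ are bounded below. Writing $\gamma=(x,y,z)$ and measuring $\eta$ in $L^1(\lambda)$, we assume:

**(A.1)** $b,\sigma,\eta$ are Lipschitz in $\gamma$, uniformly in $(t,a)$.

**(A.2)** $|b|+|\sigma|+\int|\eta|\,d\lambda\le C(1+|\gamma|)$.

**(A.3)** $f$ and $g$ are uniformly continuous. They are Lipschitz and of polynomial growth in $(x,y)$, uniformly in $(t,a)$.

Adding constants to $f$ and $g$ does not change $\mathcal LV+f$. In the proofs we therefore take $f,g\ge0$, so that $V\ge0$.

For a given control, put $\tau_K=T\wedge\inf\{r:|v(r)|>K\}$, where $r$ runs from the starting time. Almost surely $\tau_K=T$ for large $K$. Up to $\tau_K$ the coefficients are Lipschitz functionals of the path of $X$, so Picard iteration gives a unique strong solution of (1.1). Thus every control in $\mathcal A_s$ is admissible.

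Square brackets denote evaluation along the trajectory. For instance, $\mathcal L\varphi[t]=\mathcal L\varphi(t,\Gamma(t),\alpha(t))$. If $\varphi$ is bounded below, $\mathcal L\varphi$ is well defined in $(-\infty,+\infty]$.

**Proposition 2.1 Itô's formula.**
*Let $\varphi\in C^{1,2,1}$ be bounded below, and suppose that almost every path of $\mathcal L\varphi[\cdot]$ is bounded above. Then $\varphi[t]-\int_s^t\mathcal L\varphi[r]dr$ is a local martingale.*

*Proof.* By (1.2), $dY=(vX-e^{-\rho\delta}Z-\rho Y)dt$. The usual Itô formula [13, Chapter II] shows that the process equals

$$
\varphi[s]+\int_s^t\sigma\varphi_x\,dB+\int_s^t\!\!\int_{\mathbb R}\big(\varphi(r,X(r^-)+\eta,Y(r))-\varphi(r,X(r^-),Y(r))\big)\tilde N(dr,dk),
$$

provided that the last integrand is $\lambda(dk)dr$-integrable on almost every path. By (A.2), all terms of $\mathcal L\varphi[\cdot]$ other than $\int\varphi(r,X+\eta,Y)d\lambda$ are bounded on each path. Hence this term is bounded above. Since $\varphi$ is bounded below, the integrability follows. $\square$

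**Proposition 2.2 Verification inequality.**
*Let $W\in C^{1,2,1}$ be bounded below, with $W(T,\cdot)\ge g$. If $\mathcal LW+f\le0$ along the trajectory defined by $(s,\zeta,\alpha)$, then $J(s,\zeta;\alpha)\le W(s,x,y)$.*

*Proof.* The local martingale $M(t)=W[t]-\int_s^t\mathcal LW[r]dr$ dominates $W[t]+\int_s^tf[r]dr$. It is bounded below, hence a supermartingale. Therefore $J\le\mathbb E[M(T)]\le M(s)$. $\square$

The last fact concerns a single fixed control that is independent of the past.

**Proposition 2.3 Dependence on the initial datum.**
*Let $s\le t<T$ and $\alpha\in\mathcal A_t$.*

*(i) $J(t,\cdot\,;\alpha)$ is lower semicontinuous on $\mathcal D$.*

*(ii) If $\zeta$ is an $\mathcal F_{s,t}$-measurable random datum, then $\mathbb E[R(t,\zeta;\alpha)\mid\mathcal F_{s,t}]$ is the function $J(t,\cdot\,;\alpha)$ evaluated at $\zeta$.*

*Proof.* Let $X,X'$ start from $\mathcal F_{s,t}$-measurable data $\zeta,\zeta'$ with $\mathbb E\|\zeta-\zeta'\|<\infty$, and set $D(r)=\sup_{[t,r\wedge\tau_K]}|X-X'|$. By (1.2), the $L^2$ norms on $[t,r\wedge\tau_K]$ satisfy

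$$
\|\Gamma-\Gamma'\|_{L^2}\le C_K\big(\|\zeta-\zeta'\|+\|X-X'\|_{L^2}\big).
$$

Apply (A.1), the Burkholder-Davis-Gundy inequality to the Brownian integral, and the total variation bound to the other two integrals. After enlarging $C_K$ we get

$$
\begin{aligned}
\mathbb ED(r)&\le C_K\,\mathbb E\Big[\|\zeta-\zeta'\|+\Big(\int_t^{r\wedge\tau_K}|X-X'|^2d\theta\Big)^{1/2}\Big]\\
&\le C_K\,\mathbb E\|\zeta-\zeta'\|+\tfrac12\mathbb ED(r)+\tfrac12C_K^2\int_t^r\mathbb ED(\theta)d\theta .
\end{aligned}
$$

If we also stop when $|X-X'|$ exceeds a large level, the first line shows that all terms are finite. Gronwall's lemma then applies, and we let the level tend to infinity. With (A.3) we obtain

$$
\mathbb E\big[\,|R(t,\zeta;\alpha)-R(t,\zeta';\alpha)|\,\mathbf 1_{\{\tau_K=T\}}\big]\le C'_K\,\mathbb E\|\zeta-\zeta'\|,\tag{2.1}
$$

where $C'_K$ depends neither on $t$ nor on $\alpha$. In particular $R$ is continuous in probability with respect to the datum. So $J_m=\mathbb E[R(t,\cdot\,;\alpha)\wedge m]$ is continuous on $\mathcal D$, and (i) follows from $J=\sup_mJ_m$.

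If $\zeta$ takes countably many values, the independence of $\mathcal F_{s,t}$ and $\mathcal F_{t,T}$ gives $\mathbb E[R(t,\zeta;\alpha)\wedge m\mid\mathcal F_{s,t}]=J_m(\zeta)$. Every $\zeta$ is a uniform limit of such data, so the identity extends by (2.1). Letting $m\to\infty$ proves (ii). $\square$

**Remark 2.4** In [6], condition (1.4) is stated for continuous initial paths and then applied to segments of $X$, which have jumps. This is why we state it on $\mathcal D$. When $v$ is bounded on $U$ the two forms are equivalent. Indeed, (2.1) then makes $\tilde V(t,\cdot)$ Lipschitz, uniformly in $t$, and continuous paths give a dense subset of $\mathcal D$.

## 3 Hamilton-Jacobi-Bellman equation

The following conditions take the place of the assumptions left unstated in [6].

**(H.1)** For each $(\gamma,a)$, the map $t\mapsto\int\eta(t,\gamma,a,k)\lambda(dk)$ is continuous.

**(H.2)** For each $z$, the function $F(\cdot,z)$ is upper semicontinuous.

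**(H.3)** For each $z$, the integral $\int V(t,x+\eta,y)\,d\lambda$ is locally bounded in $(t,x,y)$, uniformly in $a$.

**Theorem 3.1 Hamilton-Jacobi-Bellman equation.**
*Assume (A.1)–(A.3) and (H.1), and let $V\in C^{1,2,1}([0,T]\times\mathbb R^2)$ satisfy (1.4). Then $V(T,\cdot)=g$, and:*

*(i) $F\le0$ on $[0,T]\times\mathbb R^3$.*

*(ii) If (H.2) holds and $v$ is bounded on $U$, then $F=0$ on $[0,T]\times\mathbb R^3$.*

*(iii) If (H.2) and (H.3) hold, then for any closed $U$ we have $F(s,x,y,z)=0$ for all $z$ and all $(s,x,y)$ in the closure of $\{V_y\ne0\}$.*

*Proof.* The terminal condition is (1.4) at $s=T$. Write $\ell=\mathcal LV+f$.

To a triple $(x,y,z)$ we associate the datum $\zeta=(x,w)$ in which $w=z$ on $[-\delta,-\delta/2)$ and, on $[-\delta/2,0)$, $w$ is the constant that produces the average $y$. Starting from $\zeta$ at time $s$, every control gives

$$
Z(t)=z\qquad\text{for } s\le t<s+\delta/2.\tag{3.1}
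$$

*Step 1: an inequality for constant controls.* Let $s<t<T$ and $a\in U$. Apply the constant control $a$ from $(s,\zeta)$, and let $\zeta_t\in\mathcal D$ be the datum reached at time $t$.

For each rational $q$, the sets $\{J(t,\cdot\,;\alpha)>q\}$, $\alpha\in\mathcal A_t$, are open by Proposition 2.3(i). As $\mathcal D$ is separable, countably many of them have the same union as the whole family. Hence there are $\alpha_1,\alpha_2,\ldots\in\mathcal A_t$ with $\tilde V(t,\cdot)=\sup_iJ(t,\cdot\,;\alpha_i)$.

Fix $n$. At time $t$, switch from $a$ to the first of $\alpha_1,\dots,\alpha_n$ that maximizes $J(t,\zeta_t;\alpha_i)$. This control belongs to $\mathcal A_s$, so Proposition 2.3(ii) gives

$$
V(s,x,y)\ge\mathbb E\Big[\int_s^tf[r]dr+\max_{i\le n}J(t,\zeta_t;\alpha_i)\Big].
$$

By monotone convergence and (1.4),

$$
V(s,x,y)\ge\mathbb E\Big[\int_s^tf[r]dr+V[t]\Big].\tag{3.2}
$$

*Step 2: $V$ is a supersolution.* Let $\chi\in C_c^\infty(\mathbb R^2;[0,1])$ equal $1$ near $(x,y)$. For fixed $z$ and $a$, the function $\mathcal L(\chi V)$ is bounded and continuous, by (A.1), (A.2), (H.1) and dominated convergence. Take $t<s+\delta/2$. By (3.1), the local martingale of Proposition 2.1 for $\chi V$ is bounded on $[s,t]$. Since $\chi V\le V$, with equality at $(s,x,y)$, inequality (3.2) yields

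$$
\mathbb E\int_s^t\big(\mathcal L(\chi V)+f\big)[r]\,dr\le0 .
$$

Divide by $t-s$ and let $t\downarrow s$. Right continuity and Fatou's lemma give $(\mathcal L(\chi V)+f)(s,x,y,z,a)\le0$. By continuity this also holds at $s=T$. Now let $\chi\uparrow1$. Only the jump integral changes, and monotone convergence gives $\ell\le0$. This proves (i).

*Step 3: a strict supersolution could be lowered.* Suppose that $F(s,x,y,z)<0$ at a point covered by (ii) or (iii), and keep $z$ fixed. The set $\{F(\cdot,z)<0\}$ is open by (H.2). After moving the point slightly, we may assume that $s<T$ and, in case (iii), that $xV_y\neq0$ there.

Choose $c>0$ and a ball $O$ centred at $(s,x,y)$, of radius less than $\min(\delta/2,T-s)$, on which $F\le-c$ and, in case (iii), $|xV_y|\ge c$. Then

$$
1+|v|\le C|\ell|\qquad\text{on } O\times U.\tag{3.3}
$$

In case (ii) this follows from $|\ell|\ge c$. In case (iii), $\ell-vxV_y$ is bounded on $O\times U$ by (A.2), (A.3) and (H.3). Thus $c|v|\le|\ell|+C$, and (3.3) follows again.

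Let $\varphi\ge0$ be smooth and compactly supported in $O$, with $\varphi(s,x,y)=1$. On $O\times U$ we have $|\mathcal L\varphi|\le C(1+|v|)$ by (A.2). By (3.3), there is $\varepsilon>0$ such that $\varepsilon|\mathcal L\varphi|\le|\ell|$ on $O\times U$. Outside $O$,

$$
\mathcal L\varphi=\int_{\mathbb R}\varphi(t,x+\eta,y)\lambda(dk)\ge0 .
$$

Since $\ell\le0$, the function $W=V-\varepsilon\varphi$ therefore satisfies

$$
\mathcal LW+f=\ell-\varepsilon\mathcal L\varphi\le0
$$

everywhere, for our fixed $z$. For $t\ge s+\delta/2$ it satisfies this inequality for every $z$, because $\mathcal L\varphi=0$ there. By (3.1), the inequality holds along every controlled trajectory starting at time $s$ from the datum $\zeta$ associated with $(x,y,z)$.

The function $W$ is bounded below and $W(T,\cdot)=g$. Proposition 2.2 gives

$$
V(s,x,y)=\sup_{\alpha\in\mathcal A_s}J(s,\zeta;\alpha)\le W(s,x,y)=V(s,x,y)-\varepsilon .
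$$

This contradiction proves (ii) and (iii). $\square$

**Remark 3.2** If $V,b,\sigma,\eta,f$ do not depend on $y$, take $\varphi$ independent of $y$ in Step 3. The term $vx\varphi_y$ disappears, so $F=0$ everywhere under (H.1) and (H.2), for any closed $U$.

## 4 Sufficient conditions and examples

We first check (H.1)–(H.3) in the two usual settings.

**Proposition 4.1** *Assume (A.1)–(A.3), and let $V\in C^{1,2,1}$ satisfy (1.4). Then (H.1)–(H.3) hold in each of the following cases.*

*(a) $U$ is compact and $(t,\gamma,a)\mapsto\eta(t,\gamma,a,\cdot)$ is continuous into $L^1(\lambda)$.*

*(b) The first derivatives of $V$ have polynomial growth, as in [6]. The maps $b$, $\sigma$ and $\eta$ (in $L^1(\lambda)$) are continuous in $t$, uniformly in $a$. For each $q\ge1$, $\int|\eta|^qd\lambda$ is locally bounded in $(t,\gamma)$, uniformly in $a$.*

*Proof.* Condition (H.1) is clear in both cases. Fix $z$ and write $p=(t,x,y)$.

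(a) Remark 2.4, applied to constant $w$, shows that $V$ is Lipschitz in $(x,y)$, uniformly in $t$. Together with dominated convergence, this makes $\int V(t,x+\eta,y)d\lambda$ continuous in $(p,a)$. So $\ell$ is continuous, and compactness of $U$ gives (H.2) and (H.3).

(b) Condition (H.3) follows from the moment bounds. Write $\ell=G+v\kappa$ with $\kappa=xV_y$. Then $G$ is locally bounded and continuous in $p$, uniformly in $a$. Only the jump integral needs comment. Between nearby points $p$ and $p'$, its integrand changes by at most

$$
C(1+|\eta|+|\eta'|)^m\big(|p-p'|+|\eta-\eta'|\big)
$$

for some $m$. By the Cauchy-Schwarz inequality, the integral of this bound is $O\big(|p-p'|+\|\eta-\eta'\|_{L^1(\lambda)}^{1/2}\big)$. Hence, as $p'\to p$,

$$
F(p')=\sup_{a\in U}\big(G(p,a)+v\kappa(p')\big)+o(1).
$$

If $\kappa(p)\ne0$, then $\kappa(p')=\theta\kappa(p)$ with $\theta\to1$, and $F(p')=\theta F(p)+o(1)$.

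Suppose that $\kappa(p)=0$. By Theorem 3.1(i), $\sup_Uv\kappa(p')$ is finite. It is therefore either $0$ or the product of $\kappa(p')$ with a finite one of the numbers $\sup_Uv$, $\inf_Uv$. So it tends to $0$, and $\limsup F(p')\le F(p)$. $\square$

In each of the following examples, (A.1)–(A.3) and (1.4) hold, and $V\in C^{1,2,1}$ is bounded together with its derivatives. Nevertheless (1.5) fails.

### Example 1 : The restriction in (iii) cannot be removed

Take $U=\{0\}\times\mathbb R$, $\rho=0$, $b=1$, $\sigma=\eta=g=0$ and $f=e^{-y^2}$. Then $X(t)=x+t-s$ vanishes at a single time $t_0\in\mathbb R$.

Put $v=0$ on $I=[t_0-\varepsilon,t_0+\varepsilon)$. Elsewhere put $v=(Z+h)/X$ for a step function $h$, so that $Y'=h$. On each of the at most two intervals of $[s,T]\setminus I$, choose $h$ to bring $Y$ to $0$ in time $\varepsilon$ and then keep it there. Then $Y=0$ outside a set of measure at most $4\varepsilon$.

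It follows that $V=T-s$ and $F=e^{-y^2}-1$. Conditions (H.1)–(H.3) hold, but $F<0$ for $y\ne0$.

### Example 2 : Condition (H.2) cannot be removed

Take $U=[0,\infty)\times\{0\}$, $b=\min(tu,1)$, $\sigma=\eta=f=0$ and $g=\arctan x$. Letting $u\to\infty$ shows that $V=\arctan(x+T-s)$. Here $v$ is bounded and (H.1) holds. At time $0$, however, the drift vanishes for every control, so $F(0,\cdot)=V_t(0,\cdot)<0$.

### Example 3 : Condition (H.1) cannot be removed

Take $U=\{(0,0)\}$, $b=\sigma=f=0$, $g=\arctan x$ and $\lambda(dk)=e^{-k}\mathbf 1_{\{k>0\}}dk$. Let $\psi$ be a continuous probability density supported in $[0,1]$. Set $\eta(t,k)=e^k\psi(k-1/t)$ for $t>0$ and $\eta(0,k)=0$. This function is continuous. Its mean is $1$ for $t>0$, while $\lambda\{\eta(t,\cdot)\ne0\}\to0$ as $t\downarrow0$.

We have $V(s,x)=\mathbb E\,g\big(x+\int_s^T\!\int\eta\,d\tilde N\big)$. Differentiating in $s>0$ gives

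$$
V_t=V_x-\int_{\mathbb R}\big(V(s,x+\eta)-V(s,x)\big)\lambda(dk).
$$

The integral tends to $0$ uniformly as $s\downarrow0$, so $V$ is $C^1$ up to time $0$. Thus $F=0$ for $s>0$, whereas $F(0,\cdot)=V_t(0,\cdot)=V_x(0,\cdot)>0$. Conditions (H.2) and (H.3) hold, yet even (i) fails.

Condition (H.3) is needed only when $v$ is unbounded. It is automatic when there are no jumps or when $V$ has linear growth. We do not know whether it can be removed in general.
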